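\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newcommand{\bt}{\tilde{b}}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{A short proof of optimal amortized regret\\ in every interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A player bets on the bits of a sequence as they arrive. Panigrahy and Popat showed that, for all partitions of the sequence into intervals at once, the player can earn as much as the better constant prediction on each interval, less $\alpha\sqrt{x}$ for each interval of length $x$, where $\alpha<10$. The earlier proofs cut every interval into dyadic pieces and argue by induction over a binary tree. We give a direct, self-contained proof with $\alpha=7$, which consists of expanding a square and telescoping one potential function. The algorithm is deterministic and is described in two lines.
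\end{abstract}

\section{Introduction}

In the bit prediction game, a sequence $X=b_1,\ldots,b_T$ with $b_t\in\{-1,1\}$ is revealed one term at a time. Before seeing $b_t$, an algorithm commits to a prediction $\bt_t\in[-1,1]$. For an interval $Y$ of the sequence we write $|Y|$ for its length, and
\[
A(Y):=\sum_{t\in Y} b_t\bt_t, \qquad h(Y):=\sum_{t\in Y} b_t
\]
for the algorithm's \emph{payoff} on $Y$ and the \emph{height} of $Y$. The better of the two constant predictions $\pm1$ earns $|h(Y)|$, so the \emph{regret} on $Y$ is $|h(Y)|-A(Y)$.

Regret $O(\sqrt T)$ on the whole sequence is classical \cite{cover,LW}, but no algorithm has regret $O(\sqrt{|Y|})$ on every interval $Y$ \cite{PP}. Panigrahy and Popat \cite{PP} found that this bound can nevertheless be met in an amortized sense, which they formalized as follows.

\begin{definition}[Interval payoff function \cite{PP}]
Let
\[
P_\alpha(X):=\max \sum_{r=1}^k\Bigl(|h(X_r)|-\alpha\sqrt{|X_r|}\Bigr),
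\]
where the maximum ranges over all ways of cutting $X$ into any number of consecutive intervals $X_1,\ldots,X_k$. Call $P_\alpha$ \emph{feasible} if some algorithm satisfies $A(X)\ge P_\alpha(X)$ for every $X\in\{-1,1\}^T$.
\end{definition}

Their main theorem states that $P_\alpha$ is feasible for an absolute constant $\alpha<10$. The purpose of this paper is to give a simpler proof.

\begin{theorem}[Main Theorem]\label{main}
For every $T\ge1$, the payoff function $P_7$ is feasible.
\end{theorem}

We prove an amortized bound in the sense familiar from data structures \cite{tarjan}. The state of the algorithm has a nonnegative potential, initially zero. On every interval $Y$, the regret plus the increase in potential is at most $7\sqrt{|Y|}$ (Theorem~\ref{amortized}). The potential does not depend on the partition, so these inequalities can simply be added.

\medskip
{\bf Algorithm and running time:} The algorithm is deterministic, uses $O(\log T)$ arithmetic operations per step and needs no pre-computation. A small change removes the need to know $T$ (Theorem~\ref{time}).

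\medskip
{\bf Generalization to real numbers:} The proof uses only $|b_t|\le1$. It therefore covers all $X\in[-1,1]^T$, and with them the two experts problem (Appendix~\ref{experts}).

\subsection{Related work}

We know of two earlier proofs of a bound of this form. The original one \cite{PP} uses Cover's criterion \cite{cover} to reduce feasibility to a bound on the mean of $P_\alpha$ over random sequences. It splits every interval into aligned (dyadic) intervals. It then shows, by induction over the dyadic tree, that the aligned payoff is stochastically dominated by a shifted exponential variable. The inductive step combines a convolution estimate, Hoeffding's inequality and a numerical choice of parameters.

The second is due to Pasteris, Hicks, Mavroudis and Herbster \cite{reset}, whose algorithm RESET applies to online convex optimization in general. It has one level for each dyadic length. Level $i$ runs a base learner, mixes it with the output of level $i-1$ by exponential weights, and restarts both every $2^i$ steps. The analysis starts from the regret bounds of these two components, runs an induction over the segment tree, and ends with the dyadic splitting of each interval. In our normalization the constant stated in \cite[Theorem 2.2]{reset} exceeds $27$. See \cite{wang} for an account of later work based on RESET.

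Our algorithm is built from known parts. Chains of two-way mixtures over geometrically spaced time scales, with one expert added at each link, appear in Kapralov and Panigrahy \cite{KP} and later in Daniely and Mansour \cite{DM}. As in RESET, we put the slowest level last, so that the costs of the later levels form a geometric series. Each weight follows Zinkevich's projected gradient rule \cite{zinkevich}, and the expansion of the square below is his calculation. That projected updates with a fixed step size can track a changing comparator is also known \cite{HW,zinkevich}.

What we add is the observation that, if the weights of such a chain are never reset, one quadratic potential accounts for all intervals, wherever they begin and end. The tree, the induction and the dyadic splitting, which both earlier proofs need, then disappear. The proof also uses no probability and no base learners, and it quotes no regret bound.

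\subsection{Overview of the proof}

A tentative prediction passes through levels $0,1,2,\ldots$ in turn. Even levels pull it towards $+1$ and odd levels towards $-1$. Level $i$ learns how hard to pull, using step size $2^{-i}$. If level $j$ pulls all the way and the later levels do not pull at all, the output is the constant $(-1)^j$, whatever the earlier levels do.

We compare the algorithm with this setting on an interval of length $x$. The levels $i\ge j$ take small steps, which cost $O(2^{-j})$ per round altogether. The levels $i\le j$ can hold only $O(2^j)$ potential altogether. The amortized regret is therefore $O(x2^{-j}+2^j)$, and we choose $2^j\approx\sqrt x$ with $j$ of the right parity.

\section{Proof of Main theorem}

\subsection{Preliminaries}

Let $m:=\lceil\log_2(4\sqrt T)\rceil$. The index $i$ ranges over the \emph{levels} $0,\ldots,m-1$. Let $\clip(y)$ denote the point of $[0,1]$ nearest to $y$.

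\begin{definition}[Chain algorithm]\label{chain}
Keep weights $w_0,\ldots,w_{m-1}\in[0,1]$, all initially $0$. In each round, compute
\[
p_0:=0,\qquad p_{i+1}:=(1-w_i)\,p_i+w_i\,(-1)^i,
\]
and predict $\bt:=p_m$. On seeing the outcome $b\in[-1,1]$, replace each $w_i$ by
\[
w_i':=\clip\bigl(w_i+2^{-i}g_i\bigr),\qquad\text{where } g_i:=b\,\bigl((-1)^i-p_i\bigr).
\]
\end{definition}

Each $p_{i+1}$ is a convex combination of $p_i$ and $(-1)^i$. Hence $p_0,\ldots,p_m\in[-1,1]$, so the prediction is legal and $|g_i|\le2$. The \emph{potential} is
\[
\Phi(w):=\sum_i 2^{i-1}w_i^2 .
\]
For a function $F$ of the weights, $\Delta_Y F$ denotes its value after the last round of the interval $Y$ minus its value before the first round of $Y$.

\subsection{Proof}

\begin{theorem}\label{amortized}
On every interval $Y$ of every $X\in[-1,1]^T$, the chain algorithm satisfies
\[
A(Y)\ \ge\ |h(Y)|-7\sqrt{|Y|}+\Delta_Y\Phi .
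\]
\end{theorem}

\begin{proof}
Let $x:=|Y|$. Two consecutive integers $j$ satisfy $\sqrt x\le 2^j<4\sqrt x$, and both are levels. Choose one with $(-1)^jh(Y)=|h(Y)|$, and put
\[
\Psi(w):=2^{j-1}(w_j-1)^2+\sum_{i>j}2^{i-1}w_i^2 .
\]

Consider a single round. Clipping does not increase the distance to $0$ or to $1$, so expanding the squares gives
\[
\Psi(w')-\Psi(w)\ \le\ \sum_{i\ge j}w_ig_i\;-\;g_j\;+\;\sum_{i\ge j}2^{-i-1}g_i^2 .
\]
Since $w_ig_i=b\,(p_{i+1}-p_i)$, the first sum telescopes to $b\,(\bt-p_j)$. Since $|g_i|\le2$, the last sum is at most $4\cdot2^{-j}$. Substituting $g_j=b\,((-1)^j-p_j)$ cancels $p_j$ and leaves
\begin{equation}\label{step}
\Psi(w')-\Psi(w)\ \le\ b\bt-(-1)^jb+4\cdot2^{-j}.
\end{equation}
Summing over the rounds of $Y$, we get $\Delta_Y\Psi\le A(Y)-|h(Y)|+4x2^{-j}$.

The difference $\Phi-\Psi=2^{j-1}(2w_j-1)+\sum_{i<j}2^{i-1}w_i^2$ always lies in $[-2^{j-1},\,2^j]$, so $\Delta_Y\Phi\le\Delta_Y\Psi+\frac32\cdot2^j$. Writing $z:=2^j/\sqrt x\in[1,4)$, we obtain
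\begin{equation}\label{total}
\Delta_Y\Phi\ \le\ A(Y)-|h(Y)|+\Bigl(\frac4z+\frac{3z}2\Bigr)\sqrt x .
\end{equation}
The bracket is convex in $z$, and equals $5.5$ at $z=1$ and $7$ at $z=4$. It is therefore at most $7$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{main}]
Add the inequalities of Theorem~\ref{amortized} over the intervals $X_1,\ldots,X_k$ of any partition. The terms $\Delta_{X_r}\Phi$ sum to $\Delta_X\Phi$, which is nonnegative because $\Phi$ starts at $0$ and is never negative. Hence $A(X)\ge P_7(X)$. \qed
\end{proof}

\section{Algorithm and running time}

The proof of the main theorem is now complete. This section records the cost of the algorithm and removes its dependence on $T$.

\begin{theorem}\label{time}
The chain algorithm stores $O(\log T)$ numbers and uses $O(\log T)$ arithmetic operations per round. There is also a deterministic algorithm that is not given $T$, uses $O(\log(2t))$ operations in round $t$, and satisfies $A(X)\ge P_7(X)$ for every finite sequence $X$ with entries in $[-1,1]$.
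\end{theorem}

\begin{proof}
The first claim is immediate from Definition~\ref{chain}. For the second, allow all levels $i\ge0$, but in round $t$ use and update only those with $2^i\le8t$. The other weights remain $0$, so $\Phi$ and $\Psi$ are still finite sums.

Repeat the proof of Theorem~\ref{amortized}, now choosing $j$ of the right parity with $z=2^j/\sqrt x\in[\frac34,3)$. Such a $j$ is nonnegative. In a round where level $j$ is in use, \eqref{step} holds as before. In any other round $\Psi$ does not change, so \eqref{step} holds once $2$ is added to its right side. There are fewer than $2^j/8$ such rounds, so they add at most $2^j/4$ in total, and the bracket in \eqref{total} becomes $4/z+7z/4$. This is convex in $z$ and less than $7$ at both $z=\frac34$ and $z=3$. Summing over a partition finishes the proof as before. \qed
\end{proof}

If the player must guess a bit outright, guessing $+1$ with probability $(1+\bt_t)/2$ gives the same payoff in expectation.

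\appendix

\section{Two experts}\label{experts}

The two experts form of the theorem follows by the standard reduction, also used in \cite{PP}. Suppose the experts earn $b_{1t},b_{2t}\in[0,1]$ in round $t$. Run the chain algorithm on $b_t:=b_{1t}-b_{2t}$, and follow the first expert with probability $(1+\bt_t)/2$. On an interval $Y$, the expected earnings exceed the average of the two experts' earnings by $A(Y)/2$, while the better expert exceeds that average by $|h(Y)|/2$. Since $A(X)\ge P_7(X)$, the total expected earnings are at least
\[
\sum_{r=1}^k\Bigl(\max_{e\in\{1,2\}}\sum_{t\in X_r}b_{et}-\frac72\sqrt{|X_r|}\Bigr)
\]
for every partition $X_1,\ldots,X_k$.

\end{document}
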